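# Bias correction of arbitrary statistics in multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider procedures designed for the limiting Poisson model of multivariate extremes, when only $n$ observations from the domain of attraction are available. We propose a bias correction, based on thinning with signed probabilities, which requires nothing of the procedure except measurability. The densities of the exceedances are assumed to be dominated and smooth, and to satisfy a third order condition with indices $\rho,\rho'<0$. Then every test has a randomised rank-based version with the same asymptotic power function, and every Hilbert space valued estimator with a known rate has one with the same limit law. The mean number of exceedances per margin may be any $k=o((n/\ln n)^{2\gamma/(1+2\gamma)})$, where $\gamma=-(\rho+\rho')$, and this exponent is optimal. In contrast, if $k$ is a power of $n$ beyond the classical bias barrier and the dimension is large, no method can turn the data into a sample close in total variation to the limit model, uniformly over our class. The correction is explicit, but not computationally efficient in general.

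**Keywords:** Multivariate extreme value statistics, bias correction, Poisson process, signed thinning, comparison of experiments.

**AMS Subject classification:** 62G32, 62G20, 62B15, 60G55.

## 1 Introduction and notations

Methods for multivariate extremes are usually designed in a limit model and then applied to data which follow that model only approximately. This is the case for censored likelihood estimators, goodness-of-fit tests, estimators of spectral densities and the selection of extremal graphs. The approximation creates a bias, which restricts the number of observations that can be used. For the stable tail dependence function, Beirlant *et al.* (2016) showed that this bias can be removed without changing the limit law of their kernel estimator. In this paper we ask which other procedures can be corrected in this sense. Under conditions on the distribution alone, the answer is: all of them.

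Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a vector $(X^{(1)},\dots,X^{(d)})$, $d\ge2$, with distribution function $F$ and continuous margins $F_j$, and put $U^{(j)}=1-F_j(X^{(j)})$. For $\mathbf x\in(0,\infty]^d$, let $\langle\mathbf x\rangle$ be the censored vector in which every coordinate larger than 1 is replaced by $\infty$. Set
$$E=\big((0,1]\cup\{\infty\}\big)^d\setminus\{(\infty,\dots,\infty)\},\qquad \mu_t=t\,\mathbb P(\langle t\mathbf U\rangle\in\cdot\,)\ \text{ on }E,\quad t\ge1 .$$
The space $E$ is the union of the faces $E_I$, where $I\neq\emptyset$ is the set of finite coordinates. For $\mathbf x\in[0,1]^d$ let $R(\mathbf x)=\{\mathbf y\in E: y_j\le x_j\text{ for some }j\}$. We assume that the stable tail dependence function
$$L(\mathbf x)=\lim_{t\to\infty}L_t(\mathbf x),\qquad L_t(\mathbf x)=\mu_t\{R(\mathbf x)\},$$
exists, and we denote by $\mu$ the measure on $E$ with $\mu\{R(\mathbf x)\}=L(\mathbf x)$.

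The *ideal sample* $\Pi_k$ is a Poisson process on $E$ with mean measure $k\mu$, where $k\ge1$. Up to taking reciprocals, it consists of exact censored multivariate Pareto observations, with on average $k$ exceedances per margin. A *statistic* is any measurable function on the finite point configurations of $E$.

Suppose that $\mu_t-\mu$ is of order $t^\rho$. The classical way to transfer results from the limit model is to show that the exceedances are close in law to an ideal sample. We refer to Falk *et al.* (2011) for total variation and Hellinger bounds, and to Bobbia *et al.* (2021) for Wasserstein bounds in the univariate case. This treats large classes of statistics at once, but it gives unbiased limits only for $k=o(n^{2|\rho|/(1+2|\rho|)})$. We call this the *bias barrier*. The same restriction appears in Einmahl *et al.* (2012), and the corresponding bias term enters the high-dimensional bounds of Bücher *et al.* (2026). Fougères *et al.* (2015) and Beirlant *et al.* (2016) pass the barrier for estimators of $L$, by expanding the estimator and subtracting an estimate of its leading bias. A general statistic has no such expansion, and we know of no earlier result that passes the barrier without regularity assumptions on the statistic.

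Since an arbitrary statistic is sensitive to more than the probabilities of rectangles, our conditions concern densities. Fix $t_0\ge1$, $A,B>0$ and $\rho,\rho'<0$. Write $r=-\rho$ and $\gamma=-(\rho+\rho')$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

**Domination condition:** For $t\ge t_0$, $\mu_t$ has a density $g_t\le B$ with respect to $\mu$.

**Third order condition:** There is a function $h$ with $\|h\|_\mu\le B$ such that
$$\|g_t-1-t^{-r}h\|_\mu\le Bt^{-\gamma},\qquad t\ge t_0. \tag{1}$$

**Smoothness condition:** On each face $E_I$, the measure $\mu_{t_0}$ either vanishes or has a Lebesgue density $\exp\{\ell_I((\ln y_j)_{j\in I})\}$, where $\ell_I$ is twice continuously differentiable and its Hessian has operator norm at most $A$.

Let $\mathcal F$ be the class of all $F$ satisfying the three conditions. From (1) we get the familiar expansion
$$L_t(\mathbf x)=L(\mathbf x)+t^{\rho}M(\mathbf x)+O(t^{\rho+\rho'}),\qquad M(\mathbf x)=\int_{R(\mathbf x)}h\,d\mu. \tag{2}$$
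Our conditions are stronger than (2). For instance, domination excludes asymptotically independent vectors with a positive joint density. They do hold for all six distributions studied by Beirlant *et al.* (2016). Smoothness is used only to deal with the unknown margins.

Section 2 introduces the correction and establishes its properties and its limits. Section 3 gives examples. The proofs are collected in the Appendix.

## 2 Estimators and asymptotic properties

Given finitely many points $\boldsymbol\xi_i\in E$ with real weights $w_i$, $i\in\mathcal I$, and a statistic $\Phi$ with values in a vector space, define
$$\overline\Phi:=\sum_{S\subset\mathcal I}\Phi\Big(\sum_{i\in S}\delta_{\boldsymbol\xi_i}\Big)\prod_{i\in S}w_i\prod_{i\in\mathcal I\setminus S}(1-w_i). \tag{3}$$
If all $w_i$ lie in $[0,1]$, this is the mean of $\Phi$ when point $i$ is retained with probability $w_i$, as in the subsampling of Politis and Romano (1994). We will use weights of both signs. Probabilities outside $[0,1]$ also underlie the estimator of Good and Toulmin (1956) and the quantum error cancellation of Temme *et al.* (2017).

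Our starting point is the following inequality. For a random element $Y$ of a Hilbert space we write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Proposition 1.** *Let the pairs $(w_i,\boldsymbol\xi_i)$ form a Poisson process with finite mean measure $\Lambda$ and bounded weights, and put $\nu_q(d\mathbf y)=\int w^q\Lambda(dw,d\mathbf y)$, $q=1,2$. Let $\Pi$ be a Poisson process on $E$ with finite mean measure $\pi$. Suppose that*
$$\nu_2\le v\pi,\qquad \nu_1=(1+u)\pi,\qquad \int u^2d\pi= b^2,\qquad v+b^2\le1 .$$
*Then every bounded statistic $\Phi$ with values in a separable Hilbert space satisfies*
$$\mathbb E\|\overline\Phi-\mathbb E\Phi(\Pi)\|^2\le e\,(v+b^2)\operatorname{Var}\Phi(\Pi).$$

This is a signed counterpart of the variance bound for $U$-statistics of Hoeffding (1948). Neither the signs of the weights nor the dimension appear in it.

We now construct the points and weights. Choose $0<m\le n$ and $t\ge t_0$, and put $\overline k=m/t$. As in Beirlant *et al.* (2016), this second level will be of larger order than $k$. A *kernel* is a measurable function $K$ on $(0,1)$, of arbitrary sign, such that $\int_0^1K(a)da=1$ and $K(a)/a$ is bounded. All auxiliary variables below are drawn independently.

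1. For each $j$, draw $n$ uniform variables on $(0,1)$ and assign the $q$-th smallest to the observation with the $q$-th largest $j$-th coordinate. This gives vectors $\mathbf U_1^*,\dots,\mathbf U_n^*$, as in the reordering method of Iman and Conover (1982). If the margins are known, take instead $\mathbf U_i^*=\mathbf U_i$.
2. Draw $N$ from the Poisson($m$) law and keep the first $N\wedge n$ vectors.
3. For each of them draw $a_i$ uniformly on $(0,1)$, and set
$$\boldsymbol\xi_i=\langle t\mathbf U_i^*/a_i\rangle,\qquad w_i=\frac{k}{\overline k}\,\frac{K(a_i)}{a_i},\qquad\mathcal I=\{i:\boldsymbol\xi_i\in E\}.$$

From now on $\overline\Phi$ denotes (3) for these points and weights. If $\Phi$ counts the points in $R(\mathbf x)$ and divides by $k$, then averaging $\overline\Phi$ over the $a_i$ gives a kernel average of empirical stable tail dependence functions along the ray through $\mathbf x$. Thus (3) is a nonlinear extension of the kernel statistic of Beirlant *et al.* (2016).

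**Theorem 1:** *Assume the domination and smoothness conditions, and put*
$$v=B\,\frac k{\overline k}\int_0^1\frac{K^2(a)}a\,da,\qquad b=\sqrt k\,\Big\|\int_0^1K(a)g_{t/a}\,da-1\Big\|_\mu ,$$
$$\Delta=\sqrt{\frac{Adm(1+\ln n)}{2n}}+3d\sqrt{\frac{t_0}t}+\frac mn .$$
*If $v+b^2\le1$, then for every bounded statistic $\Phi$ with values in a separable Hilbert space and every $z>0$,*
$$\mathbb P\big(\|\overline\Phi-\mathbb E\Phi(\Pi_k)\|>z\big)\le\frac{e\,(v+b^2)}{z^2}\operatorname{Var}\Phi(\Pi_k)+\Delta .$$
*With known margins, smoothness is not needed and $\Delta$ can be replaced by $m/n$.*

Hence a kernel that removes the bias of the mean measure removes it from every statistic. Signed kernels for bias reduction go back to Csörgő *et al.* (1985). We use
$$K_s(a)=\frac{6a}{s}\{s+2-(s+3)a\},\qquad\text{for which}\qquad\int_0^1K_s(a)a^pda=\frac{6(s-p)}{s(p+2)(p+3)},\quad p\ge0. \tag{4}$$
In particular $K_r$ annihilates the term of order $t^{-r}$.

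When $r$ is unknown, we suppose that it lies in a given interval $[r_0,r_1]\subset(0,\infty)$, and estimate it from a ratio of differences as in Fougères *et al.* (2015). Take a second block consisting of the next Poisson($m$) vectors $\mathbf U_i^*$, as far as they are available. Let $\widehat L_{(s)}(\mathbf x)$ be $s/m$ times the number of its members with $\langle s\mathbf U_i^*\rangle\in R(\mathbf x)$. With $\|\cdot\|_2$ the norm of $L^2([0,1]^d)$, define $2^{-\widehat r}$ as the point of $[2^{-r_1},2^{-r_0}]$ nearest to
$$\|\widehat L_{(2t)}-\widehat L_{(4t)}\|_2\,/\,\|\widehat L_{(t)}-\widehat L_{(2t)}\|_2 ,$$
and put $\widehat r=r_0$ if the denominator vanishes.

For $c>0$, let $\mathcal F(c)=\{F\in\mathcal F:\|M\|_2\ge c\|h\|_\mu\}$. Every $F\in\mathcal F$ belongs to some $\mathcal F(c)$, because $M$ is continuous and determines $h$ by inclusion–exclusion.

We require that, as $n\to\infty$,
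$$\frac{m\ln n}n\to0,\qquad \frac k{\overline k}\to0,\qquad \sqrt k\,t^{-\gamma}\to0. \tag{5}$$
This can be achieved whenever
$$\varepsilon_n:=k\,(n/\ln n)^{-2\gamma/(1+2\gamma)}\to0, \tag{6}$$
by taking $t=(n/\ln n)^{1/(1+2\gamma)}$ and $m=\sqrt{\varepsilon_n}\,n/\ln n$.

**Theorem 2:** *Assume (5) and let $z>0$. Then*
$$\sup_\Phi\ \mathbb P\big(\|\overline\Phi-\mathbb E\Phi(\Pi_k)\|>z\big)\longrightarrow0,$$
*where the supremum is over all statistics with values in the unit ball of a separable Hilbert space. The convergence holds*

*(i) uniformly over $\mathcal F$, if $K=K_r$;*

*(ii) uniformly over each $\mathcal F(c)$, and so for every $F\in\mathcal F$, if $K=K_{\widehat r}$ and $r\in[r_0,r_1]$.*

*With known margins, the factor $\ln n$ can be deleted from (5) and (6).*

The first consequence is immediate.

**Corollary 1:** *In either case of Theorem 2, let $\varphi_n$ be any tests for the ideal sample, that is, statistics with values in $[0,1]$. Then the tests $\varphi_n^*=(\overline{\varphi_n}\vee0)\wedge1$ satisfy $\mathbb E\varphi_n^*-\mathbb E\varphi_n(\Pi_k)\to0$, with the same uniformity.*

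Thus both level and power are inherited from the limit model. The Hilbert space formulation gives the corresponding result for estimators.

**Corollary 2:** *In either case of Theorem 2, let $T_n$ be any statistics with values in a separable Hilbert space $H$, and let $s_n>0$ be given. There are randomised functions $T_n^*$ of the ranks such that, for every $F\in\mathcal F$ and every sequence $\theta_n\in H$,*
$$s_n\{T_n(\Pi_k)-\theta_n\}\xrightarrow{d}Z\qquad\text{implies}\qquad s_n(T_n^*-\theta_n)\xrightarrow{d}Z .$$

The rate need not be $\sqrt k$, the limit need not be Gaussian, and $T_n$ need not be continuous. The estimator $T_n^*$ does not depend on $\theta_n$ or $Z$.

Two questions remain. Can $k$ be taken larger? And could one correct the data once and for all, instead of correcting each statistic? Write $d_{TV}$ for the total variation distance, with values in $[0,1]$.

**Theorem 3:** *Fix $d\ge2$ and $0<r<\gamma$. Let $t_0=d$, and let $A$ and $B$ be large enough. The following statements hold even if $r$ and the margins are known.*

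*(i) If $k/n^{2\gamma/(1+2\gamma)}\to\infty$, there are events $\mathcal A_n$ such that all randomised estimators $\widehat p_n$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\ \mathbb P\big(|\widehat p_n-\mathbb P(\Pi_k\in\mathcal A_n)|>1/3\big)\ge1/4 .$$

*(ii) If $k\le n$ and $\sqrt k\,(k/n)^r\,n^{-6/(d-1)}\to\infty$, then all point configurations $\Pi'_n$ computed from the data and from independent randomisation satisfy*
$$\sup_{F\in\mathcal F}d_{TV}(\Pi_n',\Pi_k)\longrightarrow1 .$$

Part (i) is a two-point bound in the spirit of Drees and Huang (1998). It shows that the exponent in (6) is optimal for uniform results. We do not know whether the logarithm is needed.

For $k=n^\kappa$ with $\kappa\le1$, part (ii) applies as soon as
$$\kappa>\frac{2r+12/(d-1)}{1+2r},$$
and this bound tends to the bias barrier as $d\to\infty$. So if $2r/(1+2r)<\kappa<2\gamma/(1+2\gamma)$ and $d$ is large, every statistic can be corrected uniformly over $\mathcal F$, but the sample cannot. In the language of comparison of experiments (Torgersen, 1991), the data are asymptotically at least as informative as $\Pi_k$ for all testing problems, although their deficiency with respect to $\Pi_k$ tends to its maximal value.

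It also follows that negative weights are then unavoidable. If Theorem 2(i) held with $\overline\Phi$ replaced by the integral of $\Phi$ against a data-dependent probability measure, a draw from that measure would contradict Theorem 3(ii).

## 3 Examples

**Proposition 2.** *The three conditions hold, with $\gamma=2r$ and suitable $t_0,A,B$, in the following cases.*

*(a) $F$ has a density proportional to $\{1+Q(\mathbf x)\}^{-\beta}$, where $Q$ is a positive definite quadratic form on $\mathbb R^d$ or on $\mathbb R^d_+$ (degree $q=2$), or $Q(\mathbf x)=x_1+\dots+x_d$ on $\mathbb R_+^d$ (degree $q=1$). Here $\nu=q\beta-d>0$ and $r=q/\nu$.*

*(b) $F$ has the Archimax copula $\psi\{L(\psi^{-1}(u_1),\dots,\psi^{-1}(u_d))\}$, where $\psi(s)=e^{-s}$ or $\psi(s)=1/(1+s)$, and either $L(\mathbf x)=(\sum_jx_j^\theta)^{1/\theta}$ with $\theta>1$, or $d=2$ and $L(x,y)=(x^2+xy+y^2)/(x+y)$. Here $r=1$.*

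This covers the Cauchy, Student, Pareto type II, symmetric logistic and two Archimax models used by Fougères *et al.* (2015) and Beirlant *et al.* (2016). When $r=1$, the bias barrier is $n^{2/3}$, while Theorem 2 allows $k=o((n/\ln n)^{4/5})$. In that range, whichever of the following has been established for the ideal sample carries over to the data:

- the limit law of a censored likelihood estimator, including a non-normal limit on the boundary of the parameter space;
- the level and the power of a goodness-of-fit test;
- an $o_{\mathbb P}$ rate in $L^2$ for an estimator of the spectral density (take $Z=0$);
- the consistency of a rule selecting a graph or a number of clusters (code the possible answers by unit vectors of $\ell^2$, and round $T_n^*$ to the nearest one).

Some corrections are easy to compute. If $\Phi$ is the product of $f(\mathbf y)$ over the points of the configuration, then $\overline\Phi=\prod_i[1+w_i\{f(\boldsymbol\xi_i)-1\}]$. This includes the characteristic function of any vector of linear statistics. In general, however, (3) has exponentially many terms. We claim no efficient algorithm, and we have not studied the finite sample behaviour numerically.

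## 4 Appendix: Proofs

### 4.1 Proof of Proposition 1

Let $D_y\Psi(\eta)=\Psi(\eta+\delta_y)-\Psi(\eta)$, and let $D^j$ denote the iterated difference. We use Theorem 1.1 of Last and Penrose (2011): if $\eta$ is a Poisson process with $\sigma$-finite mean measure $\Lambda$ and $\mathbb E\Psi(\eta)^2<\infty$, then
$$\mathbb E\Psi(\eta)^2=\sum_{j\ge0}\frac1{j!}\int\big\{\mathbb ED^j_{y_1,\dots,y_j}\Psi(\eta)\big\}^2d\Lambda^j, \tag{7}$$
the term $j=0$ being $\{\mathbb E\Psi(\eta)\}^2$.

By summing over an orthonormal basis, we may assume that $\Phi$ is real. The coefficients in (3) add up to one, so we may also assume that $\mathbb E\Phi(\Pi)=0$. Moreover $|\overline\Phi|\le\sup|\Phi|\,(1+2\sup|w|)^{|\mathcal I|}$, so $\overline\Phi$ is square integrable.

For a finite signed measure $\nu$ on $E$ and a bounded real statistic $\Psi$, put
$$\Theta_\nu(\Psi)=e^{-\nu(E)}\sum_{l\ge0}\frac1{l!}\int\Psi(\delta_{y_1}+\dots+\delta_{y_l})\,d\nu^l .$$
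We need two identities, in which all series converge absolutely. First, conditioning on the number of points and writing $|\Lambda|$ for the total mass of $\Lambda$,
$$\mathbb E\overline\Psi=e^{-|\Lambda|}\sum_{p\ge0}\frac1{p!}\sum_{l=0}^p\binom pl\{|\Lambda|-\nu_1(E)\}^{p-l}\int\Psi(\delta_{y_1}+\dots+\delta_{y_l})\,d\nu_1^l=\Theta_{\nu_1}(\Psi). \tag{8}$$
Second, expanding the iterated differences,
$$\sum_{i\ge0}\frac1{i!}\int\mathbb ED^i\Psi(\Pi)\,d\nu^i=e^{-\nu(E)}\sum_{l\ge0}\frac1{l!}\int\mathbb E\Psi(\Pi+\delta_{y_1}+\dots+\delta_{y_l})\,d\nu^l=\Theta_{\pi+\nu}(\Psi). \tag{9}$$
The last equality follows by conditioning on the number of points of $\Pi$ and applying the binomial formula.

By (3), adding a pair $(w,y)$ changes $\overline\Psi$ by $w\,\overline{D_y\Psi}$. By induction and (8), the expected $j$-th difference of $\overline\Phi$ at $(w_1,y_1),\dots,(w_j,y_j)$ therefore equals
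$$w_1\cdots w_j\,G_j(y_1,\dots,y_j),\qquad G_j(y_1,\dots,y_j):=\Theta_{\nu_1}(D^j_{y_1,\dots,y_j}\Phi).$$
Let $f_p=\mathbb ED^p\Phi(\Pi)$, a function of $p$ points. Identity (9) with $\nu=u\pi$ gives
$$G_j=\sum_{i\ge0}\frac1{i!}\int f_{j+i}(\,\cdot\,,y_1',\dots,y_i')\,u(y_1')\cdots u(y_i')\,d\pi^i .$$
Take $L^2$ norms with respect to the powers of $\pi$. The inequalities of Minkowski and Cauchy–Schwarz yield
$$\|G_j\|^2\le\Big(\sum_{i\ge0}\frac{b^i}{i!}\|f_{i+j}\|\Big)^2\le e\sum_{i\ge0}\frac{b^{2i}}{i!}\|f_{i+j}\|^2 .$$
Now apply (7) to $\overline\Phi$ and use $\nu_2\le v\pi$:
$$\mathbb E\overline\Phi^{\,2}=\sum_{j\ge0}\frac1{j!}\int G_j^2\,d\nu_2^j\le e\sum_{i,j\ge0}\frac{v^jb^{2i}}{i!\,j!}\|f_{i+j}\|^2=e\sum_{p\ge0}\frac{(v+b^2)^p}{p!}\|f_p\|^2 .$$
Since $f_0=0$ and $v+b^2\le1$, the right-hand side is at most $e(v+b^2)\sum_p\|f_p\|^2/p!$. By (7) again, the last sum is $\operatorname{Var}\Phi(\Pi)$. ∎

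### 4.2 Proof of Theorem 1

Suppose first that the construction uses the first $N$ terms of an infinite sequence of independent copies of $\mathbf U$. Then the pairs $(a_i,\boldsymbol\xi_i)$, $i\in\mathcal I$, form a Poisson process with mean measure $\overline k\,a\,\mu_{t/a}(d\mathbf y)\,da$. Hence
$$\nu_1=k\int_0^1K(a)\mu_{t/a}\,da,\qquad\nu_2=\frac{k^2}{\overline k}\int_0^1\frac{K^2(a)}a\mu_{t/a}\,da\le v\,k\mu .$$
Proposition 1 with $\pi=k\mu$ and Chebyshev's inequality give the bound without the term $\Delta$. As $\mathbb P(N>n)\le m/n$, the case of known margins follows.

In the general case, $\boldsymbol\xi_i$ is a function of $a_i$ and $\langle t\mathbf U_i^*\rangle$. It therefore suffices to prove that
$$d_{TV}\big((\langle t\mathbf U_i^*\rangle)_{i\le N\wedge n},\,(\langle t\mathbf U_i\rangle)_{i\le N}\big)\le\Delta. \tag{10}$$

*Step 1: an intermediate array.* Let $V$ be the array with rows $\mathbf V_i=\langle t_0\mathbf U_i\rangle$, $i\le n$, and let $n_j$ be the number of finite entries in column $j$. Form $V'$ by replacing these entries, in each column, by $n_j$ new uniform variables arranged in the same order. The two arrays share the pattern $\varrho$ consisting of the positions and the column ranks of the finite entries. This pattern takes finitely many values.

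Let $\ell$ be the logarithm of the density of $\mu_{t_0}$ on the faces that it charges, with $\ell(\infty,\dots,\infty)=0$, and put $S(V)=\sum_i\ell(\mathbf V_i)$. Given $\varrho$, the law of $V$ has density $e^S/C(\varrho)$ with respect to that of $V'$, where $C(\varrho)$ is a normalising constant. Adding the two Kullback–Leibler divergences cancels this constant, so
$$\mathrm{KL}(V'\|V)\le\mathbb E\{S(V)-S(V')\}=n\,\mathbb E\{\ell(\mathbf V_1)-\ell(\mathbf V_1')\}.$$
All terms here and below are integrable, since $\ell_I$ grows at most quadratically, its gradient grows at most linearly, and each entry is uniform given that it is finite.

Put $\dot\ell_j=y_j\partial_j\ell$ and $W_j=\ln(V'_{1j}/V_{1j})$, both being zero when the coordinate is infinite. By Taylor's formula,
$$\ell(\mathbf V_1)-\ell(\mathbf V_1')\le-\sum_j\dot\ell_j(\mathbf V_1)W_j+\frac A2\sum_jW_j^2 .$$
The linear terms have mean zero. Indeed, $\mathbb E(W_j\mid\mathbf V_1)$ depends only on $V_{1j}$. Also $\mathbb E\{\dot\ell_j(\mathbf V_1)\mid V_{1j}\}=0$, because for $f\in C_c^\infty(0,1)$, integration by parts on each face gives
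$$\int f(y_j)\dot\ell_j\,d\mu_{t_0}=-\int\{y_jf(y_j)\}'\,d\mu_{t_0}=-\int_0^1\{yf(y)\}'dy=0 .$$
Given $n_j$, the $q$-th smallest entries of column $j$ in $V$ and $V'$ are independent Beta$(q,n_j+1-q)$ variables. Their logarithms have variance $\sum_{i=q}^{n_j}i^{-2}$. Summing over $q$, we get
$$n\,\mathbb EW_j^2=2\,\mathbb E\sum_{i\le n_j}i^{-1}\le2(1+\ln n).$$
Thus $\mathrm{KL}(V'\|V)\le Ad(1+\ln n)$.

*Step 2: subsampling.* The rows of $V'$ are exchangeable and those of $V$ are independent and identically distributed. By convexity, the successive terms in the chain rule for $\mathrm{KL}(V'\|V)$ are then nondecreasing. So the divergence for the first $p$ rows is at most $(p/n)\mathrm{KL}(V'\|V)$. By the inequalities of Pinsker and Jensen, the total variation distance between the first $N\wedge n$ rows of the two arrays is at most the first term of $\Delta$.

*Step 3: comparison with $\mathbf U^*$.* Put $s=t_0/t$ and condition on the data. In both arrays $(\langle t\mathbf U_i^*\rangle)_i$ and $(\langle\mathbf V_i'/s\rangle)_i$, the columns are independent. Column $j$ is obtained by assigning a binomial number of sorted uniform variables to the observations with the largest $j$-th coordinates, and $\infty$ to the others. The binomial parameters are $(n,1/t)$ in the first array and $(n_j,s)$ in the second.

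We use $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ (Barbour and Hall, 1984), and $d_{TV}(\mathrm{Poi}(\lambda'),\mathrm{Poi}(\lambda))\le|\lambda'-\lambda|/\sqrt\lambda$, which follows from Pinsker's inequality. Since $n_j$ is Bin$(n,1/t_0)$, the mean distance between the two binomial laws is at most
$$\frac1t+s+\frac{\mathbb E|n_js-n/t|}{\sqrt{n/t}}\le3\sqrt s .$$
Summing over the columns, and adding Step 2 and $\mathbb P(N>n)$, proves (10). ∎

### 4.3 Proof of Theorem 2

Below, $C$ denotes constants that do not depend on $n$, $\Phi$ or $F$. For $K=K_s$ with $s$ in a compact subset of $(0,\infty)$, (1) and (4) give
$$v\le Ck/\overline k,\qquad b\le C\sqrt k\,\big\{t^{-r}\|h\|_\mu|s-r|+t^{-\gamma}\big\}. \tag{11}$$
By (5) we have $t\to\infty$ and $\Delta\to0$. Taking $s=r$ in Theorem 1 proves (i).

For (ii), apply (10) with $2m$ in place of $m$. Up to an error tending to zero uniformly, we may assume that the two blocks are independent samples of Poisson size from the law of $\mathbf U$. Then, for $s\in\{t,2t,4t\}$, $\widehat L_{(s)}(\mathbf x)$ has mean $L_s(\mathbf x)$ and variance at most $4d/\overline k$.

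Let $D_1$ and $D_2$ be the denominator and the numerator of the ratio defining $\widehat r$. Put $q=2^{-r}$, $\widehat q=2^{-\widehat r}$ and $\alpha=t^{-r}(1-q)\|M\|_2$. By (2),
$$e_n:=|D_1-\alpha|+|D_2-q\alpha|\qquad\text{satisfies}\qquad\mathbb Ee_n\le C\big(\overline k^{\,-1/2}+t^{-\gamma}\big).$$
If $e_n<\alpha/2$, then $|\widehat q-q|\le|D_2-qD_1|/D_1\le2e_n/\alpha$. Otherwise $\alpha|\widehat q-q|\le\alpha\le2e_n$. In both cases, on $\mathcal F(c)$,
$$t^{-r}\|h\|_\mu|\widehat r-r|\le Ce_n/c .$$
By (5) and (11), $v+b^2\to0$ in probability, uniformly over $\mathcal F(c)$. Neither $v$ nor $b$ depends on $\Phi$. Applying the first paragraph of Section 4.2 conditionally on the second block proves (ii).

With known margins, (10) is replaced by an error of at most $2m/n$, so $m/n\to0$ suffices. ∎

### 4.4 Proof of Corollary 2

We use the embedding of probability measures by the Gaussian kernel; see Wynne and Duncan (2022) for its use on Hilbert spaces. There is a continuous map $\Xi$ from $H$ into the unit sphere of a separable Hilbert space such that the inner product of $\Xi(x)$ and $\Xi(y)$ is $\exp(-\|x-y\|^2)$. For a probability measure $P$ on $H$, write $\Xi(P)=\int\Xi\,dP$. The distance $\|\Xi(P)-\Xi(P')\|$ is unchanged when both measures are translated by the same vector, and it is continuous under weak convergence.

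Let $P_n$ be the law of $s_nT_n(\Pi_k)$ and put $\Phi_n=\Xi(s_nT_n)$, so that $\mathbb E\Phi_n(\Pi_k)=\Xi(P_n)$. Fix a weakly dense sequence $Q_1,Q_2,\dots$ of probability measures on $H$. Let $\widehat Q$ be its first member for which $\|\Xi(Q_j)-\overline{\Phi_n}\|$ is within $1/n$ of the infimum over $j$, and draw $s_nT_n^*$ from $\widehat Q$. Then
$$\|\Xi(\widehat Q)-\Xi(P_n)\|\le2\wedge\big\{2\|\overline{\Phi_n}-\Xi(P_n)\|+1/n\big\},$$
which tends to zero in mean by Theorem 2. Let $P_n^*$ be the unconditional law of $s_n(T_n^*-\theta_n)$, and $P$ the law of $Z$. Jensen's inequality and translation invariance give $\Xi(P_n^*)\to\Xi(P)$.

It remains to deduce weak convergence. We have $\int f\,dP_n^*\to\int f\,dP$ for $f(x)=\exp(-\|x-y\|^2)$, and hence for uniform limits of linear combinations of such functions. Let $p$ be the orthogonal projection onto a finite-dimensional subspace $H_0$. Translates of the Gaussian function span a dense subspace of $C_0(H_0)$, so the convergence holds for all
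$$f(x)=g(px)\exp(-\|x-px\|^2),\qquad g\in C_0(H_0). \tag{12}$$
Given $\varepsilon>0$, choose $H_0$ and a compactly supported $g$ with values in $[0,1]$ such that $\int(1-f)\,dP<\varepsilon(1-e^{-\varepsilon^2})$. For large $n$, the measure $P_n^*$ then gives mass at least $1-\varepsilon$ to the closed $\varepsilon$-neighbourhood of the support of $g$. As $\varepsilon$ is arbitrary and $H$ is complete and separable, $(P_n^*)$ is tight.

Any limit point agrees with $P$ on the functions (12), and hence also when $g$ is only bounded and measurable. Letting $H_0$ increase to $H$ shows that it has the same finite-dimensional projections as $P$. So it equals $P$. ∎

### 4.5 Proof of Theorem 3

Here $\|\cdot\|$ is the Euclidean norm, and constants depend only on $d$, $r$ and $\gamma$.

*A family of distributions.* The exponent measure of $L(\mathbf x)=\|\mathbf x\|$ has a density $\lambda$ on $(0,\infty)^d$ proportional to $x_1\cdots x_d\|\mathbf x\|^{1-2d}$, and its margins are Lebesgue measure. Let $\mathcal C=\{\max_jx_j\le2\min_jx_j\}$ and $\mathcal D=\{\min_jx_j\le1/d\}$, so that $\int_{\mathcal D}\lambda=d^{-1/2}$. Call a smooth function $p$ on $(0,\infty)^d$ *admissible* if

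- it vanishes outside $\mathcal C$;
- all one-dimensional margins of $p\lambda$ vanish;
- on $\{\min_jx_j\le1\}$, $p$ and its first two derivatives with respect to the $\ln x_j$ are bounded by $1/4$.

Let $\mathbf Y$ have density $(1+p)\lambda$ on $\mathcal D$, and let it equal $(\infty,\dots,\infty)$ with the remaining probability. Obtain $\mathbf U$ by replacing the coordinates of $\mathbf Y$ larger than $1/d$ by independent uniform variables on $(1/d,1)$. The margins of $\mathbf U$ are uniform. Let $F_p$ be the law of $\mathbf 1-\mathbf U$.

For $t\ge d$, $\mu_t$ is the image under censoring of $\{1+p(\mathbf x/t)\}\lambda(\mathbf x)d\mathbf x$ on $\{\min_jx_j\le1\}$. The first two derivatives of this density with respect to the $\ln x_j$ are bounded by a constant times the density. That property survives integration over the censored coordinates, so the smoothness condition holds. In both constructions below, $\mu$ is the image of $(1+p_0)\lambda$ with $|p_0|\le1/4$, so domination holds with $B\ge5/3$.

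We may give the statistician $\mathbf Y_1,\dots,\mathbf Y_n$, since the data can be simulated from them without knowing $p$.

*Proof of (i).* Let $\Gamma$ be smooth, homogeneous of order one and supported in $\mathcal C$, with $\Gamma(\mathbf 1)=1$. Let $\chi$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $s=n^{-1/(1+2\gamma)}$, $\varepsilon=c_0s^\gamma$ and
$$p\lambda=\varepsilon\,\partial_1\cdots\partial_d\{\chi(x_1/s)\Gamma(\mathbf x)\},\qquad p_0\lambda=\varepsilon\,\partial_1\cdots\partial_d\Gamma .$$
Then $p=O(\varepsilon)$, and $p$ is admissible for small $c_0$. For $t\ge4/s$ we have $g_t=1$. For $d\le t<4/s$ we have $|g_t-1|\le C\varepsilon\le C't^{-\gamma}$. Hence $F_p$ and $F_0$ belong to $\mathcal F$, with $h=0$.

For large $n$, the $\chi^2$-divergence between the two laws of $\mathbf Y$ is $\int p^2\lambda\le C\varepsilon^2s=Cc_0^2/n$. So for small $c_0$ the two samples are at total variation distance at most $1/2$.

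On the other hand, by inclusion–exclusion, $\mu(E)$ equals $\sqrt d$ under $F_0$ and $\sqrt d+(-1)^{d+1}\varepsilon$ under $F_p$. Let $\mathcal A_n$ be the event that the number of points is within $k\varepsilon/2$ of $k\sqrt d$. As $k\varepsilon^2\to\infty$, $\mathbb P(\Pi_k\in\mathcal A_n)$ tends to 1 under $F_0$ and to 0 under $F_p$. The two error probabilities of the test based on $\{\widehat p_n>1/2\}$ add up to at least $1/2$, which proves (i).

*Proof of (ii), Step 1: random perturbations.* Fix a closed cube inside $\{0<y_2<\dots<y_d<\ln2\}\subset\mathbb R^{d-1}$, and divide it into $J=\lceil n^{3/(d-1)}\rceil^{d-1}$ congruent cubes. Inside each of them place a rescaled copy of one fixed nonzero smooth bump function with values in $[0,1]$.

For $\mathbf x$ with ordered coordinates $x_{(1)}\le\dots\le x_{(d)}$, let $\zeta_l(\mathbf x)$ be the $l$-th bump evaluated at $(\ln(x_{(j)}/x_{(1)}))_{j\ge2}$. The *cell* $\mathcal C_l$ is the set of $\mathbf x$ for which this vector lies in the interior of the $l$-th cube. The functions $\zeta_l$ are smooth, symmetric and homogeneous of order zero. Fix one more such function $\zeta_0\ge0$, nonzero, supported in $\mathcal C$ and independent of $n$. For some constants $C,c_1>0$,
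$$\int_{\mathcal C_l\cap\{\min_j x_j\le1\}}\lambda\le C/J,\qquad\sum_{l=1}^J\int_{(0,1]^d}\zeta_l^2\lambda\ge c_1 .$$

If $f$ is bounded, symmetric, homogeneous of order zero and supported in $\mathcal C$, then every margin of $\|\mathbf x\|^sf\lambda$ has density $x^sI_s(f)$, where
$$I_s(f)=\int(\|\cdot\|^sf\lambda)(1,x_2,\dots,x_d)\,dx_2\cdots dx_d .$$
For $\sigma,\tau\in\{-1,1\}^J$, put $f_\sigma=\sum_{l=1}^J\sigma_l\zeta_l$, $\overline\sigma=I_0(f_\sigma)/I_0(\zeta_0)$ and $\overline\tau=I_r(f_\tau)/I_r(\zeta_0)$. Both $\overline\sigma$ and $\overline\tau$ are linear forms in the signs, with coefficients $O(1/J)$. Define
$$p_0=\varepsilon(f_\sigma-\overline\sigma\zeta_0),\qquad p=p_0+\varepsilon\|\mathbf x\|^r(f_\tau-\overline\tau\zeta_0),\qquad\varepsilon=c_0J^{-2/(d-1)} .$$
For small $c_0$, $p$ is admissible and (1) holds with zero remainder. Thus $F_p\in\mathcal F$. The measure $\mu$ depends on $\sigma$ but not on $\tau$.

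Draw the signs independently and uniformly. By assumption,
$$\omega:=\{\varepsilon\sqrt k\,(k/n)^r\}^{1/2}\to\infty,$$
and in particular $\omega\sqrt k=o(\varepsilon k)$.

*Step 2: an event that the ideal sample satisfies.* For a configuration on $E$, let $S_\sigma$ and $S_\tau$ be the sums of $f_\sigma$ and $f_\tau$ over its points in $(0,1]^d$. Call the configuration *sparse* if it has at most $2dk$ points and no two of them lie in the same cell. Let $\mathcal G_{\sigma,\tau}$ be the set of sparse configurations with
$$S_\sigma\ge c_1\varepsilon k/2,\qquad|S_\tau|\le\omega\sqrt k .$$
Since $k\to\infty$ and $k^2/J\to0$, $\Pi_k$ is sparse with probability tending to one. Given $\sigma$, its sum $S_\sigma$ has variance at most $dk$ and mean
$$k\int_{(0,1]^d}f_\sigma(1+p_0)\lambda\ge c_1\varepsilon k-O_{\mathbb P}(kJ^{-1/2}).$$
Since $\tau$ is independent of $\Pi_k$, given a sparse $\Pi_k$ the sum $S_\tau$ has mean zero and variance at most $2dk$. Hence $\mathbb P(\Pi_k\in\mathcal G_{\sigma,\tau})\to1$.

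*Step 3: an approximate posterior.* Let $\mathbb P$ be the joint law of $(\sigma,\tau,\mathbf Y_1,\dots,\mathbf Y_n)$. Define another law $\mathbb P'$ as follows. The $\mathbf Y_i$ are sampled with $p=0$. Given them, the pairs $(\sigma_l,\tau_l)$ are independent. If $\mathcal C_l$ contains exactly one observation $\mathbf Y_i$, the pair has probabilities
$$\tfrac14\{1+\varepsilon\zeta_l(\mathbf Y_i)(\sigma_l+\|\mathbf Y_i\|^r\tau_l)\},$$
and otherwise it is uniform. We claim that $d_{TV}(\mathbb P,\mathbb P')\to0$.

Take as reference law uniform signs and an independent sample with $p=0$. Put $\widetilde p=\varepsilon(f_\sigma+\|\mathbf x\|^rf_\tau)$, with value zero at $(\infty,\dots,\infty)$. For small $c_0$ we have $|\widetilde p|\le1/2$ on $\mathcal D$. When no cell contains two observations, $\mathbb P'$ has density $\prod_i\{1+\widetilde p(\mathbf Y_i)\}$. The density of $\mathbb P$ is $\prod_i\{1+\widetilde p(\mathbf Y_i)+e_i\}$, where
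$$|e_i|\le\overline e:=C\Big(|\overline\sigma|+|\overline\tau|+\Big|\int_{\mathcal D}p\lambda\Big|\Big).$$
So on that event $d\mathbb P\ge(1-2n\overline e)\,d\mathbb P'$.

The three linear forms in $\overline e$ have coefficients $O(1/J)$. Under $\mathbb P'$, given the observations, at most $n$ pairs of signs are not uniform. Hence $\mathbb E'\overline e=O(n/J+J^{-1/2})$. As $J\ge n^3$,
$$d_{TV}(\mathbb P,\mathbb P')\le O(n^2/J)+2n\,\mathbb E'\overline e\longrightarrow0 .$$

*Step 4: no output satisfies the event.* Work under $\mathbb P'$. Given the observations, $\Pi_n'$ is independent of the signs. Condition on the observations and on a sparse value of $\Pi'_n$. If $\mathbf Y_i$ is the only observation in a cell $\mathcal C_l$ and that cell contains a point $\boldsymbol\xi$ of $\Pi'_n$, put $z_i=\zeta_l(\mathbf Y_i)\zeta_l(\boldsymbol\xi)\in[0,1]$. The conditional means of $S_\sigma$ and $S_\tau$ are
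$$\varepsilon\sum_iz_i\qquad\text{and}\qquad\varepsilon\sum_iz_i\|\mathbf Y_i\|^r ,$$
where the sums run over such $i$. Both conditional variances are at most $2dk$. By Chebyshev's inequality, for large $n$ and outside an event of probability $O(\omega^{-2})$, the relation $\Pi_n'\in\mathcal G_{\sigma,\tau}$ implies
$$\sum_iz_i\ge c_1k/3,\qquad\varepsilon\sum_iz_i\|\mathbf Y_i\|^r\le2\omega\sqrt k. \tag{13}$$

The number of observations with $\|\mathbf Y_i\|\le c_1k/(12n)$ is binomial with mean at most $c_1k/12$. With probability tending to one it is at most $c_1k/6$. The first inequality in (13) then gives
$$\varepsilon\sum_iz_i\|\mathbf Y_i\|^r\ge\varepsilon\,\frac{c_1k}6\Big(\frac{c_1k}{12n}\Big)^r=c_2\,\omega^2\sqrt k$$
with $c_2>0$. For large $n$ this contradicts the second inequality.

Thus $\mathbb P'(\Pi_n'\in\mathcal G_{\sigma,\tau})\to0$, and by Step 3 the same holds under $\mathbb P$. Together with Step 2, this shows that the average of $d_{TV}(\Pi_n',\Pi_k)$ over the signs tends to one. ∎

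### 4.6 Proof of Proposition 2

Put $\varepsilon=t^{-r}$. We show that on each face the density of $\mu_t$ has the form $\exp\ell(\varepsilon,\ln\mathbf y_I)$, where $\ell$ has continuous and bounded first and second derivatives in all its arguments for $\varepsilon\in[0,\varepsilon_0]$. This gives the smoothness condition. It also shows that $\mu$ has density $\exp\ell(0,\cdot)$ and that
$$g_t=1+\varepsilon\,\partial_\varepsilon\ell(0,\cdot)+O(\varepsilon^2)$$
uniformly, which gives the other two conditions.

(a) By scaling, $1-F_j(x)$ is $x^{-\nu}$ times a function of $x^{-q}$ which is positive and analytic near zero. Inverting, $F_j^{-1}(1-u)=u^{-1/\nu}e_j(u^r)$, with $e_j$ positive and analytic near zero. Next, $t$ times the density of $t^{-1/\nu}\mathbf X$ is a fixed multiple of $\{\varepsilon+Q(\mathbf z)\}^{-\beta}$. Put
$$z_j=y_j^{-1/\nu}e_j(\varepsilon y_j^r)\quad(j\in I),\qquad z_j=e_j(\varepsilon)x_j\quad(j\notin I).$$
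Up to a constant, the density of $\mu_t$ on $E_I$ is
$$\prod_{j\in I}\Big|\frac{\partial z_j}{\partial y_j}\Big|\ \prod_{j\notin I}e_j(\varepsilon)\ \int\{\varepsilon+Q(\mathbf z)\}^{-\beta}\prod_{j\notin I}dx_j ,$$
where each $x_j$ ranges over $(-\infty,1)$ or $(0,1)$, according to the support of $F$.

Each Jacobian factor is a power of $y_j$ times a positive analytic function of $\varepsilon y_j^r$, so the first two products have the required form. The first two derivatives of $z_j$ in $(\varepsilon,\ln\mathbf y_I)$ are $O(|z_j|)$. Moreover $Q(\mathbf z)$ is comparable to $\|\mathbf z\|^q$, which is bounded away from zero since $I\ne\emptyset$. Hence the first two derivatives of the integrand are bounded by a constant times the integrand. The same then holds for the integral, as required.

(b) Put $z_j=\psi^{-1}(1-\varepsilon y_j)/\varepsilon$, with $y_j=1$ for $j\notin I$. Both $z_j/y_j$ and $\partial z_j/\partial y_j$ are positive analytic functions of $\varepsilon y_j$ near zero. Differentiating $\psi\{\varepsilon L(\mathbf z)\}$ shows that the density of $\mu_t$ on $E_I$ is
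$$\prod_{j\in I}\frac{\partial z_j}{\partial y_j}\ |\partial_IL(\mathbf z)|\ \sum_{\mathcal P}\varepsilon^{|\mathcal P|-1}\big|\psi^{(|\mathcal P|)}\{\varepsilon L(\mathbf z)\}\big|\frac{\prod_{S\in\mathcal P}|\partial_SL(\mathbf z)|}{|\partial_IL(\mathbf z)|},$$
where $\mathcal P$ runs over the partitions of $I$.

In the logistic case, $|\partial_SL|$ is a positive multiple of $L^{1-\theta|S|}\prod_{j\in S}z_j^{\theta-1}$, so the last ratio is a multiple of $L^{|\mathcal P|-1}$. In the other case,
$$\partial_1L=\frac{z_1(z_1+2z_2)}{(z_1+z_2)^2},\qquad|\partial_{12}L|=\frac{2z_1z_2}{(z_1+z_2)^3},$$
and the only nontrivial ratio is $(z_1+2z_2)(2z_1+z_2)/\{2(z_1+z_2)\}$.

In both cases $\ln L$ and $\ln|\partial_SL|$ have bounded first and second derivatives in $\ln\mathbf z$, and the ratios are bounded. So the sum over $\mathcal P$ has bounded first and second derivatives. It is at least $|\psi'\{\varepsilon L(\mathbf z)\}|$, which is bounded away from zero. The claim follows. ∎
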